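# A short proof of the complexity bounds for Inexact Restoration with inexact function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Krejić, and Martínez proved that their Inexact Restoration algorithm performs $O(\varepsilon^{-1})$ iterations with inaccuracy above $\varepsilon$ and $O(\varepsilon^{-\nu})$ iterations with steps longer than $\varepsilon$, where $\nu$ is the exponent in its descent test. They assumed that the restoration step can always be carried out, that the objective function is bounded below, and that the inaccuracy measure is bounded above. We derive both bounds from two telescoping inequalities, with explicit constants and without the last assumption. The proof needs no positive lower bound on the penalty parameter and no estimate of the effect of its changes.

**Key words:** Inexact Restoration, inexact evaluation, derivative-free, merit function, complexity.

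**2010 Mathematics Subject Classification:** 65K05, 90C30, 90C56.

## 1 Introduction

When an objective function is costly, it pays to evaluate it roughly at first and accurately only near a solution. Inexact Restoration [12] organizes this by treating lack of accuracy as infeasibility [11, 3, 4]. A merit function $\theta f+(1-\theta)h$ weighs the computed value $f$ against an inaccuracy measure $h$, and the penalty parameter $\theta$ is reduced when necessary.

The main results of the manuscript [5] are its Theorems 2.1 and 2.2, which bound the number of inaccurate iterations and the number of long steps. They are quoted there from [4], and they reappear for metric spaces in the published version [6]. The obstacle to proving them is that the merit function changes with $\theta$, so its decreases do not telescope.

The customary argument has three stages. One bounds $\theta$ away from zero, sums the descent inequalities while collecting a remainder for each change of $\theta$, and controls the remainders with an upper bound on $h$. As we recall it, this is the route of [3, 4]. It is written out for a trust-region variant in [1, Lemma 2.2 and Theorem 2.4]; see also [10, Section 2]. The closest earlier work avoids the remainders. For stochastic trust-region variants, Morini and Rebegoldi [13, (4.12)–(4.13)] (see also [2]) add $\theta\Sigma$ to the merit function, where the constant $\Sigma$ comes from a lower bound on $f$ and an upper bound on $h$. That device could also be adapted to the present algorithm, but it still requires the bound on $h$.

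Here we normalize the merit function so that the coefficient of $h$ is one:
$$h+\frac{\theta}{1-\theta}\,(f-f_{\min}),$$
where $f_{\min}$ is a lower bound on $f$. Reducing $\theta$ cannot increase this quantity, so all three stages disappear. The normalization is not new. It is the shifted penalty function of sequential quadratic programming, used for instance by Burke, Curtis, Wang, and Wang [7], and we recall a similar rescaling from Byrd, Gilbert, and Nocedal [8]. Our contribution is to observe that it proves the theorems of [4, 5, 6] in a few lines, assuming only that restoration is possible and that $f$ is bounded below.

Section 2 contains the complete proof. Section 3, which is independent of it, shortens the two long proofs that [5] gives for particular optimization phases. One of those statements needs a continuity hypothesis that is missing in [5].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb{R}_+$ for $[0,\infty)$.

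## 2 Main algorithm

Let $\Omega\subset\mathbb{R}^n$ and $Y$ be arbitrary sets, and let $f:\Omega\times Y\to\mathbb{R}$ and $h:Y\to\mathbb{R}_+$ be arbitrary functions. We consider the problem
$$\text{Minimize } f(x,y) \text{ subject to } h(y)=0 \text{ and } x\in\Omega. \tag{1}$$
For $\theta\in(0,1)$, put $\Phi(x,y,\theta)=\theta f(x,y)+(1-\theta)h(y)$. The following is Algorithm 2.1 of [5].

**Algorithm 2.1.** The data are $x_0\in\Omega$, $y_0\in Y$, $\theta_0,r\in(0,1)$, and $\alpha,\beta,\nu>0$. For $k=0,1,2,\dots$, perform the following steps.

**Step 1.** *Restoration phase.* Find $y_k^{\rm re}\in Y$ with
$$h(y_k^{\rm re})\le r\,h(y_k), \tag{2}$$
$$f(x_k,y_k^{\rm re})\le f(x_k,y_k)+\beta h(y_k), \tag{3}$$
and write $\delta_k=h(y_k)-h(y_k^{\rm re})$.

**Step 2.** *Penalty parameter.* Keep $\theta_{k+1}=\theta_k$ when
$$\Phi(x_k,y_k^{\rm re},\theta_k)\le\Phi(x_k,y_k,\theta_k)-\frac{1-r}{2}\,\delta_k. \tag{4}$$
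When (4) fails, take
$$\theta_{k+1}=\frac{(1+r)\,\delta_k}{2\left(f(x_k,y_k^{\rm re})-f(x_k,y_k)+\delta_k\right)}. \tag{5}$$

**Step 3.** *Optimization phase.* Find $y_{k+1}\in Y$ and $x_{k+1}=x_k+s_k\in\Omega$ with
$$f(x_{k+1},y_{k+1})\le f(x_k,y_k^{\rm re})-\alpha\|s_k\|^\nu, \tag{6}$$
$$\Phi(x_{k+1},y_{k+1},\theta_{k+1})\le\Phi(x_k,y_k,\theta_{k+1})-\frac{1-r}{2}\,\delta_k. \tag{7}$$

Note that (2) is equivalent to
$$\delta_k\ge(1-r)\,h(y_k). \tag{8}$$

**Assumption A1** *At every iteration, an element $y_k^{\rm re}$ satisfying (2) and (3) can be found in finite time.*

**Lemma 2.1** *Under Assumption A1, every step of Algorithm 2.1 can be carried out, and $0<\theta_{k+1}\le\theta_k<1$ for all $k$.*

*Proof:* Suppose that $\theta_k\in(0,1)$. Put $N=(1+r)\delta_k/2\ge0$ and $D=f(x_k,y_k^{\rm re})-f(x_k,y_k)+\delta_k$. For every $\theta\in(0,1)$,
$$\Phi(x_k,y_k^{\rm re},\theta)-\Phi(x_k,y_k,\theta)+\frac{1-r}{2}\,\delta_k=\theta D-N.$$
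Thus (4) reads $\theta_kD\le N$, and (5) reads $\theta_{k+1}=N/D$.

If (4) fails, then $\theta_kD>N\ge0$. Moreover $N>0$, since $N=0$ would give $h(y_k)=0$ by (8) and then $D\le0$ by (3). Hence $0<N/D<\theta_k$.

In both cases $\theta_{k+1}D\le N$, so the choice $s_k=0$, $y_{k+1}=y_k^{\rm re}$ satisfies (6) and (7). □

**Assumption A2** *There is $f_{\min}\in\mathbb{R}$ such that $f\ge f_{\min}$ on $\Omega\times Y$.*

The corresponding assumption in [5] also requires $h\le h_{\max}$ on $Y$, which we do not need. From now on we write
$$h_k=h(y_k)\ge0,\qquad f_k=f(x_k,y_k)-f_{\min}\ge0,\qquad \mu_k=\frac{\theta_k}{1-\theta_k}.$$
By Lemma 2.1, $0<\mu_{k+1}\le\mu_k$.

**Theorem 2.1** *Under Assumptions A1 and A2,*
$$\sum_{k=0}^\infty h(y_k)\le c_{\rm feas}:=\frac{2\,(h_0+\mu_0f_0)}{(1-r)^2}. \tag{9}$$
*In particular, for each $\varepsilon_{\rm feas}>0$, at most $c_{\rm feas}/\varepsilon_{\rm feas}$ indices $k$ satisfy $h(y_k)>\varepsilon_{\rm feas}$.*

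*Proof:* Subtract $\theta_{k+1}f_{\min}$ from both sides of (7) and divide by $1-\theta_{k+1}\in(0,1)$. Then use $\mu_{k+1}\le\mu_k$ and (8). This gives
$$h_{k+1}+\mu_{k+1}f_{k+1}\;\le\; h_k+\mu_{k+1}f_k-\frac{(1-r)\,\delta_k}{2(1-\theta_{k+1})}\;\le\; h_k+\mu_kf_k-\frac{(1-r)^2}{2}\,h_k. \tag{10}$$
Since $h_k+\mu_kf_k\ge0$ for all $k$, summing (10) yields (9). Each index being counted contributes more than $\varepsilon_{\rm feas}$ to the series. □

**Theorem 2.2** *Under Assumptions A1 and A2,*
$$\sum_{k=0}^\infty\|s_k\|^\nu\le c_{\rm opt}:=\frac{f_0+\beta\,c_{\rm feas}}{\alpha}. \tag{11}$$
*In particular, for each $\varepsilon_{\rm opt}>0$, at most $c_{\rm opt}/\varepsilon_{\rm opt}^\nu$ indices $k$ satisfy $\|s_k\|>\varepsilon_{\rm opt}$.*

*Proof:* By (6) and (3),
$$\alpha\|s_k\|^\nu\le f_k-f_{k+1}+\beta h_k.$$
Summing, and using $f_k\ge0$ and (9), we obtain (11). Each index being counted contributes more than $\varepsilon_{\rm opt}^\nu$ to the series. □

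**Remark 2.1.** These statements contain Theorems 2.1 and 2.2 of [5]. The constants there may depend on $x_0$, $y_0$, $r$, $\theta_0$, $\beta$, $h_{\max}$, $f_{\min}$ and, for $c_{\rm opt}$, on $\alpha$. Here neither constant involves $h_{\max}$, and $c_{\rm feas}$ does not involve $\beta$. The proofs are unchanged if $\Omega$ is a metric space and $\|s_k\|$ is replaced by $d(x_k,x_{k+1})$, so they also give Theorems 3.1 and 3.2 of [6].

**Remark 2.2.** For $\theta_0\le(1+r)/2$, the bound (9) is sharp up to the factor $1-\theta_0$. Take $f\equiv f_{\min}=0$, $Y=[0,1]$, $h(y)=y$, $y_k^{\rm re}=ry_k$, and $s_k=0$. Then (4) always holds, so $\theta_k=\theta_0$. The choice $y_{k+1}=(1-q)y_k$, with $q=(1-r)^2/(2(1-\theta_0))\in(0,1)$, satisfies (6) and (7) with equality. Hence $\sum_k h(y_k)=y_0/q=(1-\theta_0)\,c_{\rm feas}$.

## 3 Optimization phase

To implement Step 3 without derivatives, [5] studies descent procedures for a single function $F:\mathbb{R}^n\to\mathbb{R}$. We treat the two whose analysis there is long. Throughout, $\alpha>0$ is fixed.

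### 3.1 Simplex derivatives

Let $F$ be differentiable, and let $L\ge0$ be such that, for all $x$ and $s$,
$$F(x+s)-F(x)\le\nabla F(x)^Ts+L\|s\|^2. \tag{12}$$
At the current point $x$, we are given gradient approximations $g_0,g_1,\dots$ for which either
$$\lim_{\ell\to\infty}\|g_\ell\|=\|\nabla F(x)\|=0 \tag{13}$$
or
$$\|g_\ell-\nabla F(x)\|\le\|g_\ell\|/4\quad\text{for all }\ell\ge0. \tag{14}$$

Let $\sigma_0\ge0$, $\sigma_{\min}>0$, $\zeta>1$, and $\sigma_{\ell+1}=\max\{\sigma_{\min},\zeta\sigma_\ell\}$. An iteration of Algorithm 4.2.1 of [5] tries $s=-g_\ell/(2\sigma_\ell)$ for $\ell=0,1,\dots$ until $F(x+s)\le F(x)-\alpha\|s\|^2$. We skip the trial $\ell=0$ if $\sigma_0=0$. As in [5], only evaluations of $F$ at trial points are counted.

The next result is Theorem 4.2 of [5]. The estimate in its proof is the standard one for gradients with bounded relative error, a condition that goes back to Carter [9].

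**Theorem 3.1** *In this setting, either (13) holds or the iteration ends after at most*
$$2+\max\left\{0,\left\lceil\log_\zeta\frac{2(L+\alpha)}{3\sigma_{\min}}\right\rceil\right\}$$
*evaluations of $F$.*

*Proof:* If (13) fails, then (14) holds. Since $g_\ell=-2\sigma_\ell s$, (12) and the Cauchy–Schwarz inequality give
$$F(x+s)-F(x)\le g_\ell^Ts+\tfrac14\|g_\ell\|\|s\|+L\|s\|^2=\left(L-\tfrac32\sigma_\ell\right)\|s\|^2.$$
So the trial succeeds as soon as $\sigma_\ell\ge2(L+\alpha)/3$. The count follows from $\sigma_\ell\ge\zeta^{\ell-1}\sigma_{\min}$ for $\ell\ge1$. □

### 3.2 Dense directions

Let $\Delta>0$ and $t_\ell=2^{-\ell}\Delta$. Let $d_0,d_1,\dots$ be unit vectors such that every tail of the sequence is dense in the unit sphere. For $n\ge2$, this follows from density of the whole sequence. Iteration $k$ of Algorithm 4.3.1 of [5] looks for the first $\ell\ge0$ with
$$F(x_k+t_\ell d_{k+\ell})\le F(x_k)-\alpha t_\ell, \tag{15}$$
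and sets $s_k=t_\ell d_{k+\ell}$ and $x_{k+1}=x_k+s_k$. If there is no such $\ell$, the algorithm *stalls* at $x_k$.

The next result is Theorem 4.3 of [5], with the continuity used in its proof made explicit. The argument is that of [5], condensed.

**Theorem 3.2** *Let $d$ be any unit vector.*

1. *If $F$ is bounded below and the algorithm never stalls, then $\sum_k\|s_k\|<\infty$ and $x_k$ converges to some $x_*$. If $F$ is also continuous, then $F(x_*+t_\ell d)-F(x_*)\ge-\alpha t_\ell$ for every $\ell$.*
2. *If the algorithm stalls at $x_k$ and $F$ is $L$-Lipschitz near $x_k$, then $F(x_k+t_\ell d)-F(x_k)>-2\alpha t_\ell$ for infinitely many $\ell$.*

*Proof:* For part 1, summing $\alpha\|s_k\|\le F(x_k)-F(x_{k+1})$ shows that the series converges, and hence so does $x_k$. Fix $\ell$. For large $k$ we have $\|s_k\|<t_\ell$, so (15) was tested and failed. Pass to the limit in the reverse inequality along indices $k$ for which $d_{k+\ell}\to d$.

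For part 2, infinitely many $\ell$ satisfy $L\|d_{k+\ell}-d\|\le\alpha$. For all large such $\ell$, the Lipschitz condition and the failure of (15) give
$$F(x_k+t_\ell d)\ge F(x_k+t_\ell d_{k+\ell})-\alpha t_\ell>F(x_k)-2\alpha t_\ell.\qquad\square$$

**Remark 3.1.** Continuity cannot simply be omitted from part 1. Take $n=2$, $\alpha=\Delta=1$, $F(x)=\|x\|$ for $x\ne0$, and $F(0)=3$. Let the even-indexed directions equal a unit vector $e$, and let the odd-indexed ones be dense and different from $e$. Start at $x_0=-2e$.

If $x_k=-2^{1-k}e$, then (15) requires $d_{k+\ell}=e$ and $\ell\ge k-1$, and it first holds at $\ell=k$. By induction, $x_k=-2^{1-k}e\to x_*=0$. The algorithm never stalls and $F\ge0$, so the hypotheses stated in [5] hold. However, $F(x_*+d)-F(x_*)=-2<-\alpha t_0$ for every unit vector $d$.

## 4 Conclusions

If restoration is always possible and $f$ is bounded below, the complexity bounds of Algorithm 2.1 follow from the monotonicity of the penalty parameter and two telescoping sums. Inequality (10) uses Step 2 only through $0<\theta_{k+1}\le\theta_k<1$. The bounds (9) and (11) therefore hold for any other nonincreasing update in $(0,1)$ under which Step 3 can be carried out.
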